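\documentclass[12pt,authoryear]{elsarticle}
\journal{}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools,enumerate,dsfont,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\RR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{Minimax properties of associated kernel density estimators \\ on convex supports and on the cone of positive definite matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

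\begin{abstract}
The minimax theory of asymmetric kernels has been developed one kernel at a time, and it has not reached matrix-valued data. We determine, up to constants, the maximal $L^p$ risk over a $\beta$-H\"older class of every kernel estimator on a bounded convex support whose kernels are probability densities that stay bounded after standardization. The formula is nonasymptotic and involves only the mean and covariance matrix of the kernel; a mild extra condition is used when $\beta = 1$. A local version of it settles the minimaxity of the Wishart kernel estimator for $d\times d$ positive definite matrices. For $d\geq 3$, this estimator is minimax for no pair $(p,\beta)$, and neither is any other congruence-equivariant kernel estimator. We find its exact optimal rate. We then introduce a matrix gamma kernel, available in closed form and equal to Chen's kernel when $d = 1$. In every dimension, it is minimax for all $(p,\beta)\in[1,3]\times(0,2]$. We identify its whole region of minimaxity and show that, apart from the line $p = 4$, no regular kernel with a single bandwidth and no boundary bias has a larger one.
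\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

\subsection{Overview}

Consider independent and identically distributed (iid) observations $X_1,\ldots,X_n$ whose density $f$ lives on a convex set $\Omega\subseteq\R^D$. An \emph{asymmetric} or \emph{associated} kernel estimator of $f(x)$ averages, over the sample, a probability density on $\Omega$ whose shape depends on $x$. It is nonnegative, and a good choice of shape removes the boundary bias of convolution kernels. The standard examples are the Dirichlet kernel of \citet{AitchisonLauder1985} and the beta and gamma kernels of \citet{Chen1999,Chen2000}; see \citet{KokonendjiSome2018} for a general framework. For samples of covariance matrices, Wishart kernels were proposed by \citet{Ouimet2022} and \citet{Belzile2025}, and used for testing by \citet{Ouimet2026b}.

Whether such estimators attain the minimax rate over $\beta$-H\"older classes under $L^p$ loss has been examined for the beta kernel by \citet{BertinKlutchnikoff2011}, for the Dirichlet kernel by \citet{Bertin2023}, and for the gamma kernel by \citet{Ouimet2026a}. In each case the answer is positive when $p<3$ and $\beta\leq 2$, negative when $p\geq 4$ or $\beta>2$, and incomplete in between. Each proof relies on computations specific to the kernel. Estimators with signed weights are better understood: see \citet{Bertin2019} for integrated losses on the cube, and \citet{Bertin2025} and \citet{BertinKlutchnikoff2026} for pointwise loss on irregular domains.

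\citet[Section~6.3]{Ouimet2026a} ends by asking for a minimax theory of multivariate associated kernels, and singles out the analogue of his theorem for the Wishart kernel on the cone of positive definite matrices. These two questions are the subject of the present paper.

\subsection{Contributions}

Theorem~\ref{thm:formula} answers the general question. It expresses the maximal $L^p$ risk of an associated kernel estimator, up to constants that depend neither on $n$ nor on the kernel, as an integral involving the first two moments of the kernel. No parametric form is assumed, and there need not be a bandwidth. Deciding minimaxity is thereby reduced to evaluating an integral.

The answer to the question on matrices has two parts. The expected analogue is false for the Wishart kernel: if $d\geq 3$, the estimator is minimax for no $p$, no $\beta$ and no bandwidth sequence. Theorem~\ref{thm:wishart} gives its exact rate and shows that the obstruction is equivariance under congruence, so that it affects every kernel with this symmetry, signed or not. The analogue is true for another kernel, which we call the matrix gamma kernel. Theorem~\ref{thm:gamma} gives its maximal risk for all $(p,\beta)$ and its exact region of minimaxity. The case $d=1$ contains the minimax and non-minimax results of \citet{Ouimet2026a} and decides the strip left open there. Three propositions show that this region is essentially the largest possible, and describe what is gained from local bandwidths and from extrapolation.

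Several ingredients are classical. The upper bound on the stochastic term follows the papers cited above, and bumps with random signs are a standard device for lower bounds. Here the bumps are placed at all scales at once, so that one random density is unfavorable at every point, whatever the local width of the kernel. The matrix gamma kernels are Riesz distributions \citep[Chapter~VII]{FarautKoranyi1994}; see also \citet{HassairiLajmi2001}. Generalized powers taken in the eigenbasis of a second matrix occur in quantum state estimation \citep{Keyl2006}. Their use as smoothing kernels appears to be new.

\subsection{Outline}

Section~\ref{sec:definitions} sets up the kernels, the classes and the risks, and Section~\ref{sec:scope} comments on the assumptions. The results are stated in Section~\ref{sec:main}. Section~\ref{sec:illustration} considers targets that vanish at singular matrices, and Section~\ref{sec:future} lists open questions. The proofs are in Section~\ref{sec:proofs}, except for four technical lemmas proved in the appendix.

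\section{Definitions and notation}\label{sec:definitions}

Let $\Omega\subseteq\R^D$ be nonempty, open and convex. A \emph{kernel} is a Borel function $K:\Omega\times\Omega\to\R$, possibly depending on $n$. It defines the estimator
\begin{equation}\label{eq:estimator}
\hat f_n(x) = \frac1n\sum_{i=1}^n K(x,X_i), \quad x\in\Omega.
\end{equation}
We call $K$ an \emph{associated kernel} if each $K(x,\cdot)$ is the density of a square integrable random vector $\xi_x$. Write $\mu(x)$ and $V(x)$ for the mean and covariance matrix of $\xi_x$. The \emph{shift}, \emph{spread} and \emph{volume} of the kernel at $x$ are
\[
a(x) = |\mu(x)-x|, \qquad s(x) = \{\EE(|\xi_x-x|^2)\}^{1/2}, \qquad v(x) = \{\det V(x)\}^{1/2},
\]
where $|\cdot|$ is the Euclidean norm. Thus $s^2=a^2+\tr V$ and $v\leq s^D$. An associated kernel is \emph{$\kappa$-regular} if
\begin{equation}\label{eq:regular}
v(x)\,K(x,t)\leq\kappa, \quad x,t\in\Omega.
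\end{equation}
This says that the standardized vector $V(x)^{-1/2}\{\xi_x-\mu(x)\}$ has a density bounded by $\kappa$.

Fix a bounded open set $G\subseteq\R^D$ that meets $\Omega$. For $\beta>0$, let $m$ be the largest integer strictly below $\beta$, and put $\beta_*=\min(\beta,2)$. The class $\Sigma(\beta,L)$ consists of the densities $f$ on $\Omega$ that vanish on $\Omega\setminus G$, are $m$ times differentiable on $\Omega$, and satisfy
\begin{equation}\label{eq:holder}
\max_{|\alpha|\leq m}|\partial^\alpha f(x)|\leq L \quad\text{and}\quad \max_{|\alpha|=m}|\partial^\alpha f(x)-\partial^\alpha f(y)|\leq L\,|x-y|^{\beta-m}, \quad x,y\in\Omega.
\end{equation}
With $\|\cdot\|_p$ the norm of $L^p(\Omega)$, $p\in[1,\infty)$, the risk, maximal risk and minimax risk are
\[
R_n(f_n,f)=\{\EE(\|f_n-f\|_p^p)\}^{1/p}, \quad R_n(f_n,\mathcal F)=\sup_{f\in\mathcal F}R_n(f_n,f), \quad r_n(\mathcal F)=\inf_{f_n}R_n(f_n,\mathcal F).
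\]
We work in two settings.
\begin{itemize}\setlength\itemsep{0em}
\item \emph{Bounded supports.} Here $\Omega$ is bounded and $G\supseteq\overline\Omega$, so that $G$ imposes nothing.
\item \emph{The cone.} Here $\Omega$ is the set of positive definite $d\times d$ matrices, with coordinates $(S_{ij})_{i\geq j}$. We write $\|\cdot\|$ for the operator norm and set
\[
D=d(d+1)/2, \qquad \rho=(d+1)/2, \qquad \Omega_t=\{S\in\Omega:\|S\|<t\}.
\]
We take $G=\{\|S\|<1\}$. For $d=1$, $\Sigma(\beta,L)$ is then the class of \citet{Ouimet2026a}.
\end{itemize}

On the cone, the \emph{Wishart kernel} $K_b^W(S,\cdot)$ of \citet{Belzile2025} is the Wishart density with $1/b+d+1$ degrees of freedom and scale matrix $bS$. It is \emph{equivariant}, meaning that it satisfies
\begin{equation}\label{eq:equivariant}
K(ASA^\top,AXA^\top)=|\det A|^{-2\rho}K(S,X) \quad\text{for all invertible } A \text{ and all } S,X\in\Omega.
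\end{equation}
The factor $|\det A|^{2\rho}$ is the Jacobian of $X\mapsto AXA^\top$.

To define the second kernel, write $S=U\diag(\lambda_1,\ldots,\lambda_d)U^\top$ with $U$ orthogonal and $\lambda_1\geq\dots\geq\lambda_d>\lambda_{d+1}=0$. Let $\Delta_k(Y)$ be the $k$th leading principal minor of $Y$. The \emph{matrix gamma kernel} with bandwidth $b>0$ is
\begin{equation}\label{eq:gamma}
K_b^\Gamma(S,X)=\frac{e^{-\tr(X)/b}\,\prod_{k=1}^d\Delta_k(U^\top XU)^{(\lambda_k-\lambda_{k+1})/b}}{\pi^{d(d-1)/4}\;b^{\tr(S)/b+D}\,\prod_{i=1}^d\Gamma\{\lambda_i/b+1+(d-i)/2\}}.
\end{equation}
The estimators \eqref{eq:estimator} built on $K_b^W$ and $K_b^\Gamma$ are denoted by $\hat f_{n,b}^W$ and $\hat f_{n,b}^\Gamma$.

\begin{remark}
Formula \eqref{eq:gamma} does not depend on the choice of $U$. Indeed, $\Delta_k(U^\top XU)$ depends on $U$ only through the span of its first $k$ columns. This span is determined by $S$ unless $\lambda_k=\lambda_{k+1}$, and in that case the exponent is zero. We will see that $K_b^\Gamma(S,\cdot)$ is a probability density with mode $S$ and mean $S+\rho bI$. For $d=1$, it is the gamma density with shape $S/b+1$ and scale $b$ used by \citet{Chen2000}.
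\end{remark}

The stochastic error will be measured by the function
\[
\varphi_p(u)=\begin{cases}u^{1-p}, & 0<u\leq1,\\ u^{-p/2}, & u\geq1.\end{cases}
\]
It is nonincreasing, and $\varphi_p(tu)\geq t^{-p}\varphi_p(u)$ for $t\geq1$. It is the smaller of $u^{1-p}$ and $u^{-p/2}$ if $p\leq2$, and the larger if $p\geq2$.

The radius $L$ is always assumed large enough in terms of $\beta$, $\Omega$ and $G$. The letters $c$ and $C$ stand for positive constants that may change from line to line. They may depend on $p,\beta,L,\kappa,\Omega,G$, but not on $n$, $b$, $f$ or the evaluation point, and they depend on the kernel only through the constants named in the hypotheses. We write $u\asymp w$ if $cw\leq u\leq Cw$. Lebesgue measure is denoted by $\vol$, and the Loewner order by $\preceq$.

\section{Practical scope of the assumptions}\label{sec:scope}

\subsection{Which kernels are regular}

A log-concave density on $\R^D$ with mean zero and identity covariance matrix is bounded by a constant depending only on $D$ \citep[Theorem~5.14]{LovaszVempala2007}. Hence all log-concave kernels are $\kappa$-regular with one and the same $\kappa$. This covers gamma, beta and Dirichlet densities with shape parameters at least $1$, Wishart densities with at least $d+1$ degrees of freedom, the kernel \eqref{eq:gamma}, and products of these. The parameters may be arbitrary measurable functions of the evaluation point.

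\subsection{What the two matrix kernels encode}

Neither estimator uses the bound $\|S\|<1$, which only serves to exclude tail effects. They differ near singular matrices. In the eigenbasis of $S$, the Wishart kernel smooths the $(i,j)$ entry over a distance of order $(b\lambda_i\lambda_j)^{1/2}$. For the matrix gamma kernel, that distance is of order $\{b(\lambda_i+\lambda_j+b)\}^{1/2}$. When the single eigenvalue $\lambda_d$ becomes small, the first kernel therefore shrinks in $d$ directions, of which $d-1$ are tangent to the boundary. The second shrinks only in the normal direction.

Computing $\hat f_{n,b}^\Gamma(S)$ takes one spectral decomposition of $S$ and one Cholesky factorization per observation.

\subsection{When the negative results are relevant}

Our lower bounds for equivariant kernels come from targets that put mass near singular matrices, which is the situation boundary corrections are meant for. They do not conflict with asymptotic results at a fixed positive definite matrix. Smoothness is measured in the entries of the matrix, and the loss is integrated against Lebesgue measure. For $p=1$, the loss does not depend on the reference measure.

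\section{Main results}\label{sec:main}

In both settings, for all $\beta>0$ and $p\in[1,\infty)$,
\begin{equation}\label{eq:rate}
r_n\{\Sigma(\beta,L)\}\asymp n^{-\beta/(2\beta+D)}.
\end{equation}
The lower bound is the classical one, obtained by perturbing a smooth density on a cube inside $\Omega\cap G$; see \citet{Tsybakov2009} and \citet{Bertin2019}. For the upper bound, convexity places each $x\in\Omega\cap G$ within distance $Ch$ of a ball of radius $h$ inside $\Omega$. The polynomial projection estimator on that ball has bias $\OO(h^\beta)$ and stochastic error $\OO\{(nh^D)^{-1/2}\}$ at $x$.

We call a sequence of estimators \emph{minimax} if the ratio of its maximal risk to the minimax risk stays bounded. Whenever we prove non-minimaxity, we show that this ratio tends to infinity.

The first theorem gives the maximal risk of any regular kernel.

\begin{theorem}\label{thm:formula}
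Let $\Omega$ be bounded, $p\in[1,\infty)$ and $\beta\in(0,\infty)\setminus\{1\}$. For every $n\in\N$ and every $\kappa$-regular associated kernel,
\begin{equation}\label{eq:formula}
R_n\{\hat f_n,\Sigma(\beta,L)\}^p\asymp\int_\Omega\Big[\big\{a(x)+s(x)^{\beta_*}\big\}^p+\varphi_p\{n\,v(x)\}\Big]\rd x.
\end{equation}
The same holds for $\beta=1$ if $s/\Lambda\leq\omega\leq s$ for some $1$-Lipschitz function $\omega$ and some $\Lambda\geq1$, on which the constants then depend.
\end{theorem}

The bounds behind \eqref{eq:formula} are local and remain valid on the cone; see Lemmas~\ref{lem:upper} and~\ref{lem:lower}. To state what they give for the Wishart kernel, define, for $d\geq2$,
\[
\psi_n(p,\beta)=\begin{cases}
n^{-\beta/(2\beta+D)}, & p<4/(d+1),\\[1mm]
\{(\ln n)^\rho/n\}^{\beta/(2\beta+D)}, & p=4/(d+1),\\[1mm]
n^{-\beta/(p\rho\beta+D)}, & 4/(d+1)<p<(d+3)/(d+1),\\[1mm]
+\infty, & p\geq(d+3)/(d+1).
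\end{cases}
\]
In the third case $p\rho>2$, so the rate is slower than \eqref{eq:rate} by a power of $n$.

\begin{theorem}\label{thm:wishart}
On the cone, let $d\geq2$, $p\in[1,\infty)$, $\beta\in(0,\infty)$, and let $n$ be large enough.
\begin{itemize}\setlength\itemsep{0em}
\item[{\rm (i)}] The Wishart kernel estimator satisfies
\[
\inf_{b\in(0,1]}R_n\{\hat f_{n,b}^W,\Sigma(\beta,L)\}\asymp\psi_n(p,\beta_*).
\]
Hence it is minimax for some bandwidth sequence if and only if $d=2$, $p<4/3$ and $\beta\leq2$.
\item[{\rm (ii)}] Let $K$ be any equivariant kernel, possibly signed, such that $K(\cdot,I)$ is not almost everywhere zero. Then $R_n\{\hat f_n,\Sigma(\beta,L)\}\geq c\,\psi_n(p,\beta)$. In particular, no equivariant kernel estimator is minimax when $d\geq3$.
\end{itemize}
\end{theorem}

\begin{remark}
Part (ii) applies to every kernel equal to $(\det S)^{-\rho}$ times a function of the eigenvalues of $S^{-1}X$. This includes Wishart and inverse Wishart kernels with constant degrees of freedom and scale matrix proportional to $S$, and their linear combinations over several bandwidths. It also includes Riemannian kernel estimators for the affine-invariant metric \citep{Pelletier2005,Chevallier2017}, once these are written as Lebesgue densities.
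\end{remark}

For the matrix gamma kernel, define
\[
\mathcal I(b,q)=\begin{cases}1, & q<2,\\ |\ln b|^d, & q=2,\\ b^{-D(q-2)/2}, & q>2,\end{cases}
\]
and
\[
\mathcal M_D=\big([1,3]\times(0,2]\big)\cup\Big\{(p,\beta)\in(3,4)\times(0,2]:\beta\geq D\,\frac{p-3}{p-2}\Big\}.
\]

\begin{theorem}\label{thm:gamma}
On the cone, let $d\geq1$, $p\in[1,\infty)$ and $\beta\in(0,\infty)$. There is $b_0\in(0,1)$ such that, whenever $b\leq b_0$ and $N=nb^{D/2}\geq1$,
\begin{equation}\label{eq:gamma.risk}
R_n\{\hat f_{n,b}^\Gamma,\Sigma(\beta,L)\}^p\asymp b^{p\beta_*/2}+\frac{\mathcal I(b,p/2)}{N^{p/2}}+\frac{\mathcal I(b,p-1)}{N^{p-1}}\,\ind_{\{p>2\}}.
\end{equation}
If $(p,\beta)\in\mathcal M_D$ and $b_n\asymp n^{-2/(2\beta+D)}$, then $\hat f_{n,b_n}^\Gamma$ is minimax. If $(p,\beta)\notin\mathcal M_D$, then it is minimax for no sequence $(b_n)_{n\in\N}\subseteq(0,1]$.
\end{theorem}

\begin{remark}
For $d=1$, the region left open by \citet{Ouimet2026a} is $3<p<4$, $\beta\leq(p-3)/(p-2)$. Chen's estimator is thus minimax on the upper edge of this region and nowhere else in it.

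As an example of the direct use of Theorem~\ref{thm:formula}, take the Dirichlet kernel on the $D$-dimensional simplex, with barycentric coordinates $x_1,\ldots,x_{D+1}$. Its moments give
\[
a\leq Cb, \qquad s^2\asymp b\,(1-\max_ix_i+b), \qquad v^2\asymp b^D\prod_{i=1}^{D+1}(x_i+b).
\]
Substitution in \eqref{eq:formula} yields \eqref{eq:gamma.risk} with $|\ln b|^D$ in place of $|\ln b|^d$. The region of minimaxity is again $\mathcal M_D$, in agreement with the partial description of \citet{Bertin2023}.
\end{remark}

The next result shows that the restrictions in $\mathcal M_D$ cannot be removed by a better choice of kernel. The bound on $a_b+s_b^2$ in its statement is the usual condition for a bias of order $b$ up to the boundary.

\begin{proposition}\label{prop:best}
Let $\{K_b:b\in(0,1]\}$ be $\kappa$-regular associated kernels on the cone. Suppose that $a_b+s_b^2\leq Cb$ on $\Omega_1$, and that $s_b^2\geq cb$ on a fixed nonempty open subset of $\Omega_{1/2}$. If the estimator is minimax for some bandwidth sequence, then $(p,\beta)\in\mathcal M_D$ or $p=4$.
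\end{proposition}

To go further, one can let the bandwidth vary with $S$ or allow signed weights. The first option also gives a way to repair the Wishart estimator, at the cost of equivariance.

\begin{proposition}\label{prop:local}
On the cone, let $d\geq2$.
\begin{itemize}\setlength\itemsep{0em}
\item[{\rm (i)}] Consider all kernels such that $K(S,\cdot)$ is a Wishart density whose degrees of freedom, at least $d+1$, and scale matrix are arbitrary Borel functions of $S$, depending on $n$. Some sequence of such kernels is minimax if and only if $\beta\leq2$ and $p<(4+2D/\beta)/(d+1)$.
\item[{\rm (ii)}] Consider all kernels $K_{b_n(S)}^\Gamma(S,\cdot)$ with $b_n:\Omega\to(0,\infty)$ Borel. Some sequence of such kernels is minimax if and only if $\beta\leq2$ and $p<4+2D/\beta$.
\end{itemize}
\end{proposition}

The range in (i) always contains $p=2$. Away from a thin boundary layer, it is attained on $\Omega_1$ by the bandwidth $b_n(S)=\{n(\det S)^\rho\}^{-2/(2\beta+D)}$. Unlike the other estimators on the cone in this section, those constructed for Proposition~\ref{prop:local} use the fact that $f$ vanishes outside $\Omega_1$.

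Smoothness above $2$ is reached by extrapolation in the bandwidth, as in \citet{SchucanySommers1977} and, for asymmetric kernels, \citet{IgarashiKakizawa2020}.

\begin{proposition}\label{prop:higher}
On the cone, let $d,k\in\N$, $\beta\in(0,2k]$ and $b_n\asymp n^{-2/(2\beta+D)}$. Suppose that $p\in[1,3]$, or that $p\in(3,4)$ and $\beta\geq D(p-3)/(p-2)$. Then the estimator
\[
\sum_{j=1}^k(-1)^{j-1}\binom kj\hat f_{n,jb_n}^\Gamma
\]
is minimax, and so is its positive part.
\end{proposition}

\section{Illustration with targets that vanish at singular matrices}\label{sec:illustration}

Members of $\Sigma(\beta,L)$ may stay positive up to the boundary of the cone. One might suspect that this alone causes the failure in Theorem~\ref{thm:wishart}. To test this, let $\Sigma_0(\beta,L)$ be the set of $f\in\Sigma(\beta,L)$ whose derivatives of order at most $m$, including $f$ itself, tend to zero at the boundary. This is the matching condition that \citet{Ouimet2026a} imposes at the upper endpoint, now imposed everywhere. The minimax rate over $\Sigma_0(\beta,L)$ is still \eqref{eq:rate}, and convolution kernels attain it without any correction.

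\begin{proposition}\label{prop:vanish}
Let $K$ be an equivariant kernel such that $K(\cdot,I)$ is not almost everywhere zero.
\begin{itemize}\setlength\itemsep{0em}
\item[{\rm (i)}] If $f\in L^p(\Omega)$ is a density and $R_n(\hat f_n,f)<\infty$, then $\EE\{(\det X_1)^{-\rho(p-1)}\}<\infty$.
\item[{\rm (ii)}] If $p(\rho-\beta)\geq2$, then no sequence of such kernels is minimax over $\Sigma_0(\beta,L)$. This applies to every $p\geq1$ as soon as $d\geq2\beta+3$.
\end{itemize}
\end{proposition}

For instance, let $f$ be a Wishart density with $\nu\geq d+1$ degrees of freedom. Then $\EE\{(\det X_1)^{-t}\}$ is finite if and only if $t<(\nu-d+1)/2$. By (i) with $p=2$, the mean integrated squared error of $\hat f_{n,b}^W$ is infinite for all $n$ and $b$ whenever $\nu\leq2d$. This is the case when each observation is the empirical covariance matrix of between $d+1$ and $2d$ centered Gaussian vectors. By contrast, $\hat f_{n,b}^\Gamma\leq Cb^{-D}$ for every sample, by \eqref{eq:regular} and Lemma~\ref{lem:moments}(a) below.

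\section{Discussion and future research directions}\label{sec:future}

\subsection{Bandwidth selection and the Lipschitz case}

All bandwidths above depend on $\beta$. The explicit stochastic term in \eqref{eq:gamma.risk} is a natural penalty for a data-driven rule, but an oracle inequality would need deviation bounds that we have not proved. The results also concern rates only, and a finite-sample comparison of the two matrix kernels remains to be made.

In Theorem~\ref{thm:formula}, the extra condition at $\beta=1$ appears because a sum of Lipschitz bumps over many scales need not be Lipschitz. We do not know the right formula at $\beta=1$ for a spread that oscillates arbitrarily.

\subsection{Other supports}

Riesz distributions exist on every symmetric cone, so \eqref{eq:gamma} has versions for complex Hermitian matrices and for Lorentz cones. We expect Theorem~\ref{thm:gamma} to extend to them. Correlation matrices form a bounded convex set, to which Theorem~\ref{thm:formula} applies as it stands. There the problem is to find a kernel in closed form that makes the integral in \eqref{eq:formula} small.

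\section{Proofs}\label{sec:proofs}

Write $\RR=R_n\{\hat f_n,\Sigma(\beta,L)\}$, which may be assumed finite when proving lower bounds. Define the bias operator by
\[
\BB g(x)=\int_\Omega K(x,t)g(t)\,\rd t-g(x).
\]
Put $F=\overline\Omega$ for bounded supports and $F=\{\|S\|\leq1/2\}$ on the cone. In both cases $F$ is a compact subset of $G$. Lemmas~\ref{lem:upper} to~\ref{lem:lower} hold in both settings.

\subsection{Proof of Theorem~\ref{thm:formula}}\label{sec:proof.formula}

\textbf{Step 1: Pointwise upper bounds.}

\begin{lemma}\label{lem:upper}
Let $f\in\Sigma(\beta,L)$ and $x\in\Omega$.
\begin{enumerate}[(a)]\setlength\itemsep{0em}
\item If $K$ is an associated kernel, then $|\BB f(x)|\leq C\min\{1,a(x)+s(x)^{\beta_*}\}$.
\item Suppose that $|K(x,\cdot)|\leq\tau k$ on $\Omega\cap G$, where $\tau>0$ and $k$ is a probability density bounded by $\kappa/u$. Then
\[
|\EE[\hat f_n(x)]|\leq L\tau \quad\text{and}\quad \EE\big(|\hat f_n(x)-\EE[\hat f_n(x)]|^p\big)\leq C\tau^p\varphi_p(nu).
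\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), we have $\BB f(x)=\EE[f(\xi_x)]-f(x)$, which is bounded by $L$ in absolute value. If $\beta\leq1$, then $|\BB f(x)|\leq L\,\EE(|\xi_x-x|^\beta)\leq Ls(x)^\beta$. If $\beta>1$, then Taylor's formula on the convex set $\Omega$ gives
\[
|f(t)-f(x)-\nabla f(x)^\top(t-x)|\leq C|t-x|^{\beta_*},
\]
and it remains to put $t=\xi_x$ and take expectations.

For (b), the variable $Y=K(x,X_1)$ satisfies $\EE(|Y|^q)\leq L\tau^q(\kappa/u)^{q-1}$ for all $q\geq1$. Hence
\[
\{\EE(Y^2)/n\}^{p/2}\leq C\tau^p(nu)^{-p/2}, \qquad n^{1-p}\,\EE(|Y|^p)\leq C\tau^p(nu)^{1-p}.
\]
If $p\geq2$, the $p$th absolute central moment of the mean of $n$ iid copies of $Y$ is at most a constant times the sum of the two left-hand sides \citep{Rosenthal1970}. If $p\leq2$, it is at most a constant times either one, by Jensen's inequality and by the inequality of \citet{vonBahrEsseen1965}, respectively.
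\end{proof}

For a $\kappa$-regular kernel, (b) applies with $\tau=1$ and $u=v(x)$. Integrating over $x$ gives the upper bound in \eqref{eq:formula}.

\bigskip
\textbf{Step 2: Test functions.}
This step applies to any kernel, signed or not. Let $F_\delta$ be the closed $\delta$-neighborhood of $F$, and fix $\delta>0$ with $F_\delta\subseteq G$. Take a smooth $\chi_0:\R^D\to[0,1]$, compactly supported in $G$ and equal to $1$ on $F_\delta$. Let $f_0=c_0\chi_0$, with $c_0$ chosen to make $f_0$ a density on $\Omega$. Since the risk at $f_0$ is finite, $K(x,\cdot)$ is integrable on $\Omega\cap F_\delta$ for almost every $x$.

Let $\mathcal G$ be the set of functions supported in $F_\delta$ that satisfy \eqref{eq:holder} on $\R^D$ with $L=1$. Put $\theta=\min\{c_0,1/(2\vol G)\}$. For $g\in\mathcal G$, the function $f_0+\theta g$ is nonnegative and its integral $z$ over $\Omega$ lies in $[1/2,3/2]$. So $f_0$ and $(f_0+\theta g)/z$ belong to $\Sigma(\beta,L)$. By Jensen's inequality, $\|\BB f\|_p\leq\RR$ for every $f\in\Sigma(\beta,L)$. As $\BB$ is linear,
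\begin{equation}\label{eq:test}
\|\BB g\|_p\leq C\RR, \quad g\in\mathcal G.
\end{equation}

Fix a smooth $\phi:\R^D\to[0,1]$ that equals $1$ on $[0,1]^D$ and is supported in $[-1,2]^D$. For a dyadic cube $Q=y+[0,\ell)^D$ of side $\ell=\ell(Q)$, put $\phi_Q(t)=\phi\{(t-y)/\ell\}$. Given a family $\mathcal Q$ of dyadic cubes of side at most $1$ and signs $\sigma_Q\in\{-1,1\}$, set
\[
g_\sigma=\sum_{Q\in\mathcal Q}\sigma_Q\,\ell(Q)^\beta\phi_Q.
\]
The part $g_{\sigma,j}$ of this sum coming from cubes of side $2^{-j}$ satisfies
\begin{equation}\label{eq:generation}
\|\partial^\alpha g_{\sigma,j}\|_\infty\leq C\,2^{j(|\alpha|-\beta)}, \quad |\alpha|\leq m+1.
\end{equation}
In particular, the series over $j$ converges uniformly. Suppose that $g_\sigma/C\in\mathcal G$ for all choices of signs. Take the signs independent and uniform. Then $\EE_\sigma[\sigma_Q\,\BB g_\sigma(x)]=\ell(Q)^\beta\,\BB\phi_Q(x)$ for each $Q\in\mathcal Q$. Jensen's inequality, Fubini's theorem and \eqref{eq:test} therefore give
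\begin{equation}\label{eq:signs}
\int_\Omega\sup_{Q\in\mathcal Q}\big|\ell(Q)^\beta\,\BB\phi_Q(x)\big|^p\rd x\leq\EE_\sigma(\|\BB g_\sigma\|_p^p)\leq C\RR^p.
\end{equation}

\bigskip
\textbf{Step 3: Integrated lower bounds.}
We use two elementary lemmas, proved in the appendix.

\begin{lemma}\label{lem:binomial}
Let $K$ be any kernel, $f$ a density and $x\in\Omega$. If $E\subseteq\Omega$ is a Borel set with $q=\int_Ef\in(0,1/2]$ on which $K(x,\cdot)\geq0$, then
\[
\EE\big(|\hat f_n(x)-f(x)|^p\big)\geq c\,\Big\{\int_EK(x,t)f(t)\,\rd t-qf(x)\Big\}_+^p\,\varphi_p(nq).
\]
\end{lemma}

\begin{lemma}\label{lem:smallball}
There is $\eta\in(0,1/4]$, depending only on $\kappa$ and $D$, such that every $\kappa$-regular associated kernel satisfies $\PP\{|\xi_x-x|\leq\eta\,s(x)\}\leq1/2$ for all $x\in\Omega$.
\end{lemma}

\begin{lemma}\label{lem:lower}
Let $K$ be a $\kappa$-regular associated kernel.
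\begin{enumerate}[(a)]\setlength\itemsep{0em}
\item Let $A\subseteq\Omega\cap F$ and $\omega:A\to(0,1]$ be Borel, with $\omega\leq s$ on $A$. If $\beta=1$, assume also that $\omega$ is $1$-Lipschitz. Then $\int_A\omega^{p\beta_*}\leq C\RR^p$.
\item If $\beta>1$, then $\int_{\Omega\cap F}\min(1,a)^p\leq C\RR^p$.
\item With $A_K=\{x\in\Omega\cap F:\PP(\xi_x\in F)\geq1/2\}$, one has $\int_{A_K}\varphi_p(nv)\leq C\RR^p$.
\end{enumerate}
The constants do not depend on $A$ or $\omega$.
\end{lemma}

\begin{proof}
Decrease $\eta$ so that $\eta\leq\delta$. Fix a smooth $\chi_1:\R^D\to[0,1]$ supported in $F_\delta$ and equal to $1$ on $F_{\delta/2}$.

\medskip
\textbf{Proof of (a) for $\beta<2$.}
For $x\in A$, let $Q(x)$ be the largest dyadic cube containing $x$ whose side is at most $\eta\,\omega(x)/(2\sqrt D)$. Then $\ell\{Q(x)\}\asymp\omega(x)$. The function $\phi_{Q(x)}$ equals $1$ at $x$ and is supported in the closed ball of radius $\eta\,\omega(x)$ around $x$, which lies in $F_\delta$. By Lemma~\ref{lem:smallball},
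\[
|\BB\phi_{Q(x)}(x)|\geq1/2.
\]
The claim follows from \eqref{eq:signs} with $\mathcal Q=\{Q(x):x\in A\}$, once we check that $g_\sigma/C\in\mathcal G$.

If $\beta\neq1$, then $m<\beta<m+1$. By \eqref{eq:generation}, the derivatives of $g_\sigma$ of order at most $m$ are bounded, and for $|\alpha|=m$,
\[
|\partial^\alpha g_\sigma(y)-\partial^\alpha g_\sigma(y')|\leq C\sum_{j\geq0}\min\big\{2^{j(m-\beta)},\,2^{j(m+1-\beta)}|y-y'|\big\}\leq C|y-y'|^{\beta-m}.
\]
If $\beta=1$, suppose that the supports of $\phi_{Q(x)}$ and $\phi_{Q(y)}$ meet. Then
\[
|\omega(x)-\omega(y)|\leq|x-y|\leq\{\omega(x)+\omega(y)\}/4,
\]
so the two cubes have comparable sides. Each point thus lies in a bounded number of supports. The partial sums of $g_\sigma$ have uniformly bounded gradients, and $g_\sigma$ is $C$-Lipschitz.

\medskip
\textbf{Proof of (a) for $\beta\geq2$.}
For $x\in\Omega\cap F$, let
\[
J(x)=\EE\big[\chi_1(\xi_x)|\xi_x-x|^2+1-\chi_1(\xi_x)\big].
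\]
This is the value at $x$ of $\BB$ applied to $t\mapsto\chi_1(t)(|t-x|^2-1)$. It is therefore a linear combination, with bounded coefficients, of the values $\BB g(x)$ for the $D+2$ fixed smooth functions $\chi_1(t)$, $\chi_1(t)t_i$ and $\chi_1(t)|t|^2$. By \eqref{eq:test}, $\int_{\Omega\cap F}J^p\leq C\RR^p$. On the other hand, Lemma~\ref{lem:smallball} gives
\[
J(x)\geq\EE\big[\min(1,|\xi_x-x|^2)\big]\geq\eta^2\omega(x)^2/2, \quad x\in A.
\]

\medskip
\textbf{Proof of (b).}
Let $g_i(t)=\chi_1(t)t_i$. Its gradient at $x\in F$ is the $i$th basis vector, and its second derivatives are bounded. Hence $|\BB g_i(x)-\{\mu_i(x)-x_i\}|\leq Cs(x)^2$, and
\[
\min(1,a)\leq\sum_{i=1}^D|\BB g_i|+C\min(1,s)^{\beta_*} \quad\text{on }\Omega\cap F.
\]
Now apply \eqref{eq:test}, and (a) with $\omega=\min(1,s)$.

\medskip
\textbf{Proof of (c).}
For $x\in A_K$, let
\[
E=\big\{t\in\Omega\cap F:|V(x)^{-1/2}\{t-\mu(x)\}|\leq2\sqrt D\big\}.
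\]
By Chebyshev's inequality, $\PP(\xi_x\in E)\geq1/4$. Since $f_0=c_0$ on $F$, we get $\int_EK(x,\cdot)f_0\geq c_0/4$ and $0<q=\int_Ef_0\leq Cv(x)$. Choose $v_0\in(0,1]$ so that $q\leq1/8$ whenever $v(x)\leq v_0$. At such points, Lemma~\ref{lem:binomial} gives, under $f_0$,
\[
\EE\big(|\hat f_n(x)-f_0(x)|^p\big)\geq c\,\varphi_p\{nv(x)\},
\]
and we integrate. At the remaining points, $\varphi_p(nv)\leq\varphi_p(v_0)$ and $s\geq v_0^{1/D}$. By (a) with a constant $\omega$, these points form a set of volume at most $C\RR^p$.
\end{proof}

\bigskip
\textbf{Step 4: Conclusion.}
If $\Omega$ is bounded, then $A_K=\Omega$ and $a\leq s\leq C$. Apply Lemma~\ref{lem:lower}(a) to $\min(1,s)$, or to $\min(1,\omega)$ when $\beta=1$. This bounds $\int_\Omega s^{p\beta_*}$ by $C\RR^p$. The shift is controlled by Lemma~\ref{lem:lower}(b) if $\beta>1$, and by $a\leq Cs^\beta$ if $\beta\leq1$. Lemma~\ref{lem:lower}(c) supplies the last term of \eqref{eq:formula}. Theorem~\ref{thm:formula} follows.

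\subsection{Proof of Theorem~\ref{thm:wishart}}\label{sec:proof.wishart}

\textbf{Step 1: Kernel bounds and integrals over the cone.}
The next two lemmas are proved in the appendix.

\begin{lemma}\label{lem:moments}
\begin{enumerate}[(a)]\setlength\itemsep{0em}
\item For all $b>0$, $K_b^\Gamma(S,\cdot)$ is the density of $UTT^\top U^\top$, where $T$ is lower triangular with positive diagonal and independent entries,
\[
T_{ii}^2\sim\mathrm{Gamma}\{\lambda_i/b+1+(d-i)/2,\,b\}, \qquad T_{ij}\sim\mathcal N(0,b/2), \quad i>j,
\]
in the shape/scale parametrization. It is log-concave, with $\mu(S)=S+\rho bI$, $s(S)^2\asymp b(\|S\|+b)$ and
\[
v(S)=2^{-(D-d)/2}\,b^{D/2}\prod_{i=1}^d(\lambda_i+\rho b)^{(d-i+1)/2}.
\]
\item The Wishart density with $\nu\geq d+1$ degrees of freedom and mean $M$ is log-concave, with $\tr V\asymp\|M\|^2/\nu$ and $v=2^{d/2}\nu^{-D/2}(\det M)^\rho$. In particular, for $K_b^W$ with $b\leq2$,
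\[
a(S)\asymp b\|S\|, \qquad s(S)^2\asymp b\|S\|^2, \qquad v(S)\asymp b^{D/2}(\det S)^\rho.
\]
\item Let $K_b$ be $K_b^W$ or $K_b^\Gamma$, with $b\leq1$. If $\|S\|\geq3$ and $X\in\Omega_1$, then
\[
K_b(S,X)\leq C\,\|S\|^{-1/(12b)}K_{2b}(S,X).
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:integrals}
\begin{enumerate}[(a)]\setlength\itemsep{0em}
\item Uniformly over nonincreasing functions $g\geq0$, one has $\int_{\Omega_1}g(\det S)\,\rd S\asymp\int_0^1g(t)\,\rd t$.
\item For fixed $q>0$ and all small $b$, one has $\int_{\Omega_1}\prod_{i=1}^d(\lambda_i+\rho b)^{-q(d-i+1)/2}\,\rd S\asymp\mathcal I(b,q)$.
\end{enumerate}
\end{lemma}

\textbf{Step 2: The risk of the two matrix kernels.}
Let $K_b$ be either $K_b^W$ or $K_b^\Gamma$, with volume $v_b$ and estimator $\hat f_{n,b}$. It is regular by log-concavity. Put
\[
\Phi(n,b)=\int_{\Omega_1}\varphi_p\{nv_b(S)\}\,\rd S.
\]
We claim that, for some $b_0>0$,
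\begin{equation}\label{eq:cone}
\RR^p\asymp b^{p\beta_*/2}+\Phi(n,b) \quad\text{if } b\leq b_0, \qquad\qquad \RR\geq c \quad\text{if } b_0<b\leq1.
\end{equation}
Since $v_b(tS)$ increases with $t$, a dilation gives
\begin{equation}\label{eq:dilation}
\int_{\Omega_t}\varphi_p(nv_b)\leq t^D\Phi(n,b) \quad\text{for } t\geq1, \qquad \int_{\Omega_{1/4}}\varphi_p(nv_b)\geq4^{-D}\Phi(n,b).
\end{equation}

For the lower bounds, apply Lemma~\ref{lem:lower}(a) on $\Omega_{1/4}\setminus\Omega_{1/8}$ with $\omega=c\sqrt b$. This gives $\RR\geq cb^{\beta_*/2}$ for all $b\leq1$. If $b\leq b_0$, Markov's inequality shows that $\Omega_{1/4}\subseteq A_K$. Lemma~\ref{lem:lower}(c) and \eqref{eq:dilation} then give $\RR^p\geq c\,\Phi(n,b)$.

For the upper bound, use Lemma~\ref{lem:upper} with $\tau=1$ on $\Omega_3$, where the bias is at most $Cb^{\beta_*/2}$. On $\Omega_{3^{j+1}}\setminus\Omega_{3^j}$, $j\geq1$, we have $f=0$. There Lemma~\ref{lem:moments}(c) lets us use Lemma~\ref{lem:upper}(b) with $\tau=C3^{-j/(12b)}$ and $u=v_{2b}\asymp v_b$. For $b\leq b_0$,
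\[
\sum_{j\geq1}3^{(j+1)D-jp/(12b)}\leq Ce^{-c/b}.
\]
Together with \eqref{eq:dilation}, this yields, uniformly in $f\in\Sigma(\beta,L)$,
\begin{equation}\label{eq:pieces}
\EE\big(\|\hat f_{n,b}-\EE[\hat f_{n,b}]\|_p^p\big)\leq C\,\Phi(n,b), \qquad \int_{\Omega\setminus\Omega_3}|\EE[\hat f_{n,b}]|^p\leq Ce^{-c/b}.
\end{equation}
This proves \eqref{eq:cone}.

\bigskip
\textbf{Step 3: Infinite risk.}
Let $K$ be as in part (ii). By \eqref{eq:equivariant} with $A=X^{1/2}$ and a change of variables,
\[
\|K(\cdot,X)\|_p^p=(\det X)^{-\rho(p-1)}\,\|K(\cdot,I)\|_p^p.
\]
Suppose that $f\in L^p(\Omega)$ and $R_n(\hat f_n,f)<\infty$. Then $\EE[\hat f_n]\in L^p(\Omega)$. The conditional expectation of $\hat f_n-\EE[\hat f_n]$ given $X_1$ is $\{K(\cdot,X_1)-\EE[\hat f_n]\}/n$. By Jensen's inequality, $\EE(\|K(\cdot,X_1)\|_p^p)<\infty$, and so
\begin{equation}\label{eq:finite}
\int_\Omega(\det X)^{-\rho(p-1)}f(X)\,\rd X<\infty.
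\end{equation}
By Lemma~\ref{lem:integrals}(a), this fails for $f=f_0$ when $\rho(p-1)\geq1$, that is, when $p\geq(d+3)/(d+1)$. Both parts of the theorem follow in that case. From now on, $\rho(p-1)<1$.

\bigskip
\textbf{Step 4: Proof of (i).}
By Lemmas~\ref{lem:moments}(b) and~\ref{lem:integrals}(a), $\Phi(n,b)\asymp\Psi(nb^{D/2})$, where
\[
\Psi(N)=\int_0^1\varphi_p(Nt^\rho)\,\rd t.
\]
For $N\geq2$, split the integral at $t=N^{-1/\rho}$ to get
\[
\Psi(N)\asymp N^{-1/\rho}+N^{-p/2}\int_{N^{-1/\rho}}^1t^{-p\rho/2}\,\rd t\asymp
\begin{cases}N^{-p/2}, & p\rho<2,\\ N^{-p/2}\ln N, & p\rho=2,\\ N^{-1/\rho}, & p\rho>2.\end{cases}
\]
Let $\gamma>0$. As $h$ grows, $h^\gamma$ increases and $\Psi(nh^D)^{1/p}$ does not increase. At $h=\psi_n(p,\gamma)^{1/\gamma}$, which tends to zero, both are of order $\psi_n(p,\gamma)$. Hence
\begin{equation}\label{eq:optimize}
\inf_{h\in(0,1]}\big\{h^\gamma+\Psi(nh^D)^{1/p}\big\}\asymp\psi_n(p,\gamma).
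\end{equation}
Part (i) follows from \eqref{eq:cone} and \eqref{eq:optimize} with $h=\sqrt b$ and $\gamma=\beta_*$.

\bigskip
\textbf{Step 5: Proof of (ii).}
A small bias forces the kernel to be concentrated at one interior point, and equivariance carries this concentration to the boundary.

We may assume that $\RR$ is below a small constant; it is positive by \eqref{eq:rate}. Let $h$ be the smallest integer power of $2$ with $h^\beta\geq C_1\RR$, where $C_1$ is a large constant. Fix a dyadic cube $Q_0$ whose closure lies in $\Omega_{1/4}$, and let $\mathcal Q$ be its partition into cubes of side $h$. There is only one scale, so \eqref{eq:generation} shows that $g_\sigma/C\in\mathcal G$ for any $\beta>0$. By \eqref{eq:signs},
\[
\sum_{Q\in\mathcal Q}\int_Q|\BB\phi_Q|^p\leq C/C_1^p<2^{-p}\vol(Q_0)
\]
if $C_1$ is large enough. So there are $Q\in\mathcal Q$ and $S_0\in Q$ with $\int K(S_0,\cdot)\phi_Q\geq1/2$. Let $E_0$ be the part of the support of $\phi_Q$ where $K(S_0,\cdot)>0$. Since $h$ is small,
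\[
\int_{E_0}K(S_0,\cdot)\geq\frac12, \qquad \vol(E_0)\leq(3h)^D, \qquad E_0\subseteq\{X:S_0/2\preceq X\preceq2S_0\}.
\]
For $S\in\Omega_{1/4}$, put $A=S^{1/2}S_0^{-1/2}$ and $E_S=AE_0A^\top$. By \eqref{eq:equivariant}, $K(S,\cdot)>0$ on $E_S$, and
\begin{equation}\label{eq:transport}
\int_{E_S}K(S,\cdot)\geq\frac12, \qquad \vol(E_S)\leq Ch^D(\det S)^\rho, \qquad E_S\subseteq\{X:S/2\preceq X\preceq2S\}\subseteq F.
\end{equation}
Apply Lemma~\ref{lem:binomial} with $f=f_0$ and $E=E_S$, noting that $q\leq1/4$ for small $h$. Integrating over $S$ and using Lemma~\ref{lem:integrals}(a) after a dilation, we get
\[
\RR^p\geq c\int_{\Omega_{1/4}}\varphi_p\{nh^D(\det S)^\rho\}\,\rd S\geq c\,\Psi(nh^D).
\]
Also $\RR\geq ch^\beta$, by the choice of $h$. Now \eqref{eq:optimize} with $\gamma=\beta$ finishes the proof of Theorem~\ref{thm:wishart}.

\subsection{Proof of Theorem~\ref{thm:gamma}}\label{sec:proof.gamma}

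\textbf{Step 1: The risk.}
We evaluate $\Phi(n,b)$ in \eqref{eq:cone}. By Lemmas~\ref{lem:moments}(a) and~\ref{lem:integrals}(b),
\[
\int_{\Omega_1}(nv_b)^{-q}\asymp N^{-q}\,\mathcal I(b,q), \quad q>0.
\]
Moreover $nv_b\leq CN$ on $\Omega_1$, so $\Phi(n,b)\geq c\,\varphi_p(N)$ for every $N>0$. If $p>2$, then $\varphi_p(u)\asymp u^{-p/2}+u^{1-p}$, which gives \eqref{eq:gamma.risk}. If $p\leq2$, then $\varphi_p(u)\leq u^{-p/2}$ and $\mathcal I(b,p/2)=1$. Thus $\Phi(n,b)\asymp N^{-p/2}$ for $N\geq1$, which again gives \eqref{eq:gamma.risk}.

\bigskip
\textbf{Step 2: The bandwidth is forced.}
Suppose that $\RR\leq Cn^{-\beta/(2\beta+D)}$ along a subsequence. By \eqref{eq:cone}, eventually $b\leq b_0$ and
\begin{equation}\label{eq:basic}
\RR^p\geq c\,\{b^{p\beta_*/2}+\varphi_p(N)\}.
\end{equation}
The second term gives $b\geq cn^{-2/(2\beta+D)}$. The first then gives $\beta_*=\beta$, as well as the reverse inequality for $b$. So along the subsequence,
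\begin{equation}\label{eq:forced}
\beta\leq2, \qquad b\asymp n^{-2/(2\beta+D)}, \qquad N\asymp b^{-\beta}, \qquad r_n\{\Sigma(\beta,L)\}\asymp N^{-1/2}.
\end{equation}

\bigskip
\textbf{Step 3: Conclusion.}
Under \eqref{eq:forced}, formula \eqref{eq:gamma.risk} becomes
\[
\frac{\RR^p}{r_n\{\Sigma(\beta,L)\}^p}\asymp1+\mathcal I(b,p/2)+b^{\beta(p-2)/2}\,\mathcal I(b,p-1)\,\ind_{\{p>2\}}.
\]
As $b\to0$, the second term is bounded if $p<4$ and diverges otherwise. The third is bounded if $p\leq3$. If $p>3$, it equals $b^{\{\beta(p-2)-D(p-3)\}/2}$, which is bounded if $\beta(p-2)\geq D(p-3)$ and diverges otherwise. These are the conditions defining $\mathcal M_D$, and Theorem~\ref{thm:gamma} is proved.

\subsection{Proof of Proposition~\ref{prop:best}}

Suppose that $\RR\leq Cn^{-\beta/(2\beta+D)}$ along a subsequence. Lemma~\ref{lem:lower}(a) with a constant $\omega$ gives $\RR\geq cb^{\beta_*/2}$. Hence $b\to0$, and $\Omega_{1/4}\subseteq A_K$ eventually. Since $v_b\leq s_b^D\leq Cb^{D/2}$ on $\Omega_1$, Lemma~\ref{lem:lower}(c) gives \eqref{eq:basic}, and therefore \eqref{eq:forced}. This settles the case $p\leq3$.

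Let $p>3$ and $S\in\Omega_b$. Then $\EE(\tr\xi_S)\leq Cb$, so by Markov's inequality $\xi_S$ lies with probability at least $1/2$ in a set of volume $Cb^D$. The supremum of $K_b(S,\cdot)$ is thus at least $cb^{-D}$, and \eqref{eq:regular} gives $v_b(S)\leq Cb^D$. By Lemma~\ref{lem:lower}(c) and \eqref{eq:forced},
\[
\RR^p\geq c\,b^D\varphi_p(Nb^{D/2})\geq c\,N^{-p/2}\big[b^{D(4-p)/4}+b^{\{\beta(p-2)-D(p-3)\}/2}\big].
\]
The bracket must stay bounded, so $p\leq4$ and $\beta(p-2)\geq D(p-3)$.

\subsection{Proof of Proposition~\ref{prop:local}}

Let $J(S)=(\det S)^\rho$ in case (i) and $J(S)=\prod_i\lambda_i^{(d-i+1)/2}$ in case (ii). Put
\[
\omega(S)=\{nJ(S)\}^{-1/(2\beta_*+D)}, \qquad q=\frac{p\beta_*}{2\beta_*+D},
\]
so that $n\omega^DJ=\omega^{-2\beta_*}$ and $\omega^{p\beta_*}=n^{-q}J^{-q}$. For $\beta\leq2$, the condition on $p$ reads $q\rho<1$ in case (i) and $q<2$ in case (ii).

\medskip
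\emph{Sufficiency.}
Under these conditions, $\int_{\Omega_1}J^{-q}<\infty$ by Lemma~\ref{lem:integrals}, letting $b\to0$ in part (b). Where $S\in\Omega_1$ and $\omega(S)\leq1$, use $K_b^W(S,\cdot)$ or $K_b^\Gamma(S,\cdot)$ with $b=\omega(S)^2$. Then $a+s^\beta\leq C\omega^\beta$ and $nv\geq c\,\omega^{-2\beta}$. Where $S\in\Omega_1$ and $\omega(S)>1$, use $K_1^W(I,\cdot)$ or $K_1^\Gamma(S,\cdot)$, for which $v\geq c$. In both cases Lemma~\ref{lem:upper} gives
\[
\EE\big(|\hat f_n(S)-f(S)|^p\big)\leq C\omega(S)^{p\beta}.
\]
Outside $\Omega_1$, where $f=0$, take the scale matrix or the bandwidth so large that $K(S,\cdot)\leq\kappa/v(S)\leq n^{-1}e^{-\|S\|}$. Integration gives $\RR^p\leq Cn^{-q}$, which is the minimax order.

\medskip
\emph{Necessity.}
For small $\varepsilon>0$, let $A_\varepsilon=\{S\in\Omega_{1/4}\setminus\Omega_{1/8}:\lambda_d\geq\varepsilon\}$. Eigenvalues are Lipschitz functions of $S$. Hence the supremum and the Lipschitz constant of $\omega$ on $A_\varepsilon$ tend to zero as $n\to\infty$. Take $n$ large in terms of $\varepsilon$; the constants below do not depend on $\varepsilon$.

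Lemma~\ref{lem:lower}(a) bounds the integral of $\omega^{p\beta_*}$ over $A_\varepsilon\cap\{s\geq\omega\}$ by $C\RR^p$. Now let $S\in A_\varepsilon$ with $s(S)<\omega(S)$. Then $S\in A_K$ by Markov's inequality. In case (i), the mean $M$ of the kernel satisfies $\|M-S\|\leq C\omega\leq\varepsilon/2$. So $S/2\preceq M\preceq2S$, and Lemma~\ref{lem:moments}(b) gives $1/\nu\leq C\omega^2$. In case (ii), Lemma~\ref{lem:moments}(a) gives $b_n(S)\leq C\omega^2\leq\varepsilon$. In both cases $v\leq C\omega^DJ$, and hence $\varphi_p(nv)\geq c\,\omega^{p\beta_*}$. Lemma~\ref{lem:lower}(c) therefore covers these points, and
\[
\liminf_{n\to\infty}n^q\,\RR^p\geq c\int_{A_\varepsilon}J^{-q}.
\]
If $\beta>2$, this already excludes minimaxity. If $\beta\leq2$, let $\varepsilon\to0$. Since $d\geq2$, we may keep $\lambda_1,\ldots,\lambda_{d-1}$ in disjoint compact subintervals of $(1/8,1/4)$ while $\lambda_d\to0$. There $J\asymp\lambda_d^\rho$ in case (i) and $J\asymp\lambda_d^{1/2}$ in case (ii). By \eqref{eq:weyl} below, the integral diverges when $q\rho\geq1$ and $q\geq2$, respectively.

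\subsection{Proof of Proposition~\ref{prop:higher}}

Write $b=b_n$ and $w_j=(-1)^{j-1}\binom kj$. Then $\sum_jw_j=1$, and $\sum_jw_jj^r=0$ for $1\leq r<k$. Since $N\asymp b^{-\beta}$, the evaluation of $\Phi$ in Section~\ref{sec:proof.gamma} gives $\Phi(n,jb)\leq Cb^{p\beta/2}$ under the stated conditions. By \eqref{eq:pieces} and the triangle inequality, it remains to show that the bias is $\OO(b^{\beta/2})$ uniformly on $\Omega_3$.

Let $S\in\Omega_3$, and let $\xi_{S,b}=UTT^\top U^\top$ be as in Lemma~\ref{lem:moments}(a). For each fixed $r$, the variables $T_{ii}^2-\lambda_i$ and $T_{ij}$, $i>j$, have $L^r$ norms $\OO(\sqrt b)$. Hence $\EE(|\xi_{S,b}-S|^\beta)\leq Cb^{\beta/2}$. Up to an error of this order, we may replace $f$ by its Taylor polynomial $P$ of degree $m$ at $S$.

Expand $P(\xi_{S,b})$ into monomials in the entries of $T$. Each monomial has even total degree in each column of $T$. Its expectation vanishes unless all off-diagonal exponents are even, and then the diagonal exponents are even as well. Furthermore,
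\[
\EE(T_{ii}^{2r})=\prod_{l=1}^r\big[\lambda_i+b\{l+(d-i)/2\}\big], \qquad \EE(T_{ij}^{2r})=(2r-1)!!\,(b/2)^r, \quad i>j.
\]
So $b\mapsto\EE[P(\xi_{S,b})]$ is a polynomial of degree at most $m$, with uniformly bounded coefficients and constant term $P(S)=f(S)$. The weights cancel its terms of degree $1$ to $k-1$, which leaves
\[
\sum_{j=1}^kw_j\,\EE[P(\xi_{S,jb})]=f(S)+\OO(b^k).
\]
As $k\geq\beta/2$, the bias has the required order. Taking the positive part does not increase the error at any point.

\subsection{Proof of Proposition~\ref{prop:vanish}}

Part (i) is \eqref{eq:finite}. For (ii), let $\RR$ now denote the maximal risk over $\Sigma_0(\beta,L)$, and suppose that it is of order $n^{-\beta/(2\beta+D)}$ along a subsequence. Run Step~2 of Section~\ref{sec:proof.formula} with $\overline{Q_0}$ in place of $F$ and $\Omega_1$ in place of $G$. All test densities then lie in $\Sigma_0(\beta,L)$. Step~5 of Section~\ref{sec:proof.wishart} therefore still gives \eqref{eq:transport}, with $h\asymp n^{-1/(2\beta+D)}$. Put $N=nh^D$, so that $N\to\infty$ and $N^{p/2}\RR^p$ is bounded.

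Let $f_1$ be the density proportional to $(\det S)^\beta\chi_0(S)$, where $\chi_0$ is the original cutoff, equal to $1$ on $\{\|S\|\leq1/2\}$. The map $t\mapsto t^\beta$ is $\beta$-H\"older on $[0,1]$ in the sense of \eqref{eq:holder}, and its derivatives of order at most $m$ vanish at $0$. Hence $f_1\in\Sigma_0(\beta,L)$. On $E_S$ we have $f_1\asymp(\det S)^\beta$, so Lemma~\ref{lem:binomial} gives
\[
\RR^p\geq c\int_{\Omega_{1/4}}(\det S)^{p\beta}\,\varphi_p\{N(\det S)^{\rho+\beta}\}\,\rd S.
\]
Multiply by $N^{p/2}$ and apply Fatou's lemma. It follows that $(\det S)^{-p(\rho-\beta)/2}$ is integrable on $\Omega_{1/4}$. By Lemma~\ref{lem:integrals}(a), this forces $p(\rho-\beta)<2$.

\appendix

\section{Proofs of technical lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:binomial}]
Let $Z$ be the number of observations in $E$, a binomial variable with parameters $n$ and $q$. We first show that
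\begin{equation}\label{eq:binomial}
\EE\big(|Z/(nq)-1|^p\big)\geq c\,\varphi_p(nq).
\end{equation}
If $nq\leq1/2$, the event $\{Z\geq1\}$ has probability at least $nq/2$, and on it $Z/(nq)-1\geq1/(2nq)$. If $nq>1/2$, then $\sigma^2=\Var(Z)\geq nq/2\geq1/4$, and the fourth central moment of $Z$ is at most $\sigma^2+3\sigma^4\leq7\sigma^4$. H\"older's inequality gives $\EE(|Z-nq|)\geq\sigma/\sqrt7$. In both cases \eqref{eq:binomial} follows.

Let $e^p$ be the left-hand side in the lemma. We may assume $e<\infty$, so that $Y=K(x,X_1)$ is integrable and $|\EE(Y)|\leq f(x)+e$. Put $y=\int_EK(x,\cdot)f$. Conditioning on the indicators $\ind_E(X_i)$ gives
\[
\EE\big[\hat f_n(x)-\EE(Y)\mid\ind_E(X_1),\ldots,\ind_E(X_n)\big]=\Big(\frac Z{nq}-1\Big)\frac{y-q\,\EE(Y)}{1-q}.
\]
By Jensen's inequality and \eqref{eq:binomial}, $\varphi_p(nq)^{1/p}\,|y-q\,\EE(Y)|\leq Ce$. Since $q\,\varphi_p(nq)^{1/p}\leq1$, we conclude that $\varphi_p(nq)^{1/p}\{y-qf(x)\}\leq(C+1)e$.
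\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smallball}]
We omit $x$ from the notation for the moments, and take $\eta\leq1/4$. If $\tr V\leq s^2/16$, then $a\geq3s/4$. The event in the lemma then implies $|\xi_x-\mu|\geq s/2$, which has probability at most $1/4$.

Otherwise, the largest eigenvalue of $V$ is at least $s^2/(16D)$. Projecting on a corresponding eigenvector, we see that the event confines $\zeta=V^{-1/2}(\xi_x-\mu)$ to a slab of width $8\sqrt D\,\eta$. The density of $\zeta$ is at most $\kappa$, and $\PP(|\zeta|>2\sqrt D)\leq1/4$. The probability of the event is thus at most
\[
1/4+8\sqrt D\,\eta\,\kappa\,(4\sqrt D)^{D-1},
\]
which is at most $1/2$ for small $\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Orthogonal conjugation preserves Lebesgue measure and the Frobenius norm, and the latter is equivalent to $|\cdot|$ and $\|\cdot\|$. We may therefore take $U=I$ in (a) and (c), and $M$ diagonal in (b).

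\medskip
\textbf{Proof of (a).}
Write $X=TT^\top$ for the Cholesky factorization. Then $\rd X=2^d\prod_iT_{ii}^{d-i+1}\rd T$ \citep[Theorem~2.1.9]{Muirhead1982} and $\Delta_k(X)=\prod_{i\leq k}T_{ii}^2$. The numerator of \eqref{eq:gamma} equals
\begin{equation}\label{eq:cholesky}
\prod_{i=1}^dT_{ii}^{2\lambda_i/b}\,e^{-T_{ii}^2/b}\prod_{i>j}e^{-T_{ij}^2/b}.
\end{equation}
With $\alpha_i=\lambda_i/b+1+(d-i)/2$, integration over $T_{ii}$ contributes $b^{\alpha_i}\Gamma(\alpha_i)$, and integration over each $T_{ij}$ contributes $(\pi b)^{1/2}$. The product is the denominator of \eqref{eq:gamma}, and the law of $T$ is as stated. Log-concavity holds because each $\ln\Delta_k$ is concave on $\Omega$ and has a nonnegative coefficient.

The diagonal entries of $\xi=TT^\top$ depend on distinct rows of $T$. They are independent, and $\xi_{ii}$ is gamma with shape $\alpha_i+(i-1)/2=\lambda_i/b+\rho$ and scale $b$. For $i>j$, conditionally on the $j$th row of $T$, the entry $\xi_{ij}$ is centered normal with variance $b\,\xi_{jj}/2$. Hence
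\[
\EE(\xi)=S+\rho bI, \qquad \Var(\xi_{jj})=b(\lambda_j+\rho b), \qquad \Var(\xi_{ij})=b(\lambda_j+\rho b)/2, \quad i>j.
\]
The law of $\xi$ is invariant under conjugation by diagonal sign matrices, so each $\xi_{ij}$ with $i>j$ is uncorrelated with all the other coordinates. Thus $V$ is diagonal, and the expressions for $s$ and $v$ follow.

\medskip
\textbf{Proof of (b).}
The density is proportional to $(\det X)^{(\nu-d-1)/2}\exp\{-\nu\tr(M^{-1}X)/2\}$, which is log-concave. For diagonal $M$, the coordinates are uncorrelated, with variances $2M_{ii}^2/\nu$ on the diagonal and $M_{ii}M_{jj}/\nu$ off it. This gives $\tr V$ and $v$. For $K_b^W$, we have $\nu=1/b+d+1$ and $M=\{1+(d+1)b\}S$.

\medskip
\textbf{Proof of (c).}
Let $g(t)=t-1-\ln t\geq0$. Both kernels can be written as
\[
K_b(S,X)=K_b(S,S)\,e^{-H(S,X)/b},
\]
where $H$ does not depend on $b$. For the matrix gamma kernel, \eqref{eq:cholesky} gives $H=\sum_i\lambda_i\,g(T_{ii}^2/\lambda_i)+\sum_{i>j}T_{ij}^2$. For the Wishart kernel, $H$ is half the sum of $g$ over the eigenvalues of $S^{-1}X$.

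Let $\lambda_1\geq3$ and $X\in\Omega_1$. Then $T_{11}^2\leq1$, and the smallest eigenvalue of $S^{-1}X$ is at most $1/\lambda_1$. Since $g$ decreases on $(0,1]$, in both cases
\[
H\geq g(1/\lambda_1)/2\geq(\ln\lambda_1)/6.
\]
Next, $K_b(S,S)$ is the maximum of $K_b(S,\cdot)$. It is at most $\kappa/v_b(S)$ by log-concavity, and at least $c/v_b(S)$ by Chebyshev's inequality. As $v_{2b}\asymp v_b$, we get $K_b(S,S)\leq CK_{2b}(S,S)$. Therefore
\[
K_b(S,X)\leq C\,e^{-H/(2b)}K_{2b}(S,X)\leq C\,\lambda_1^{-1/(12b)}K_{2b}(S,X). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:integrals}]
For a nonnegative function $u$ of the ordered eigenvalues,
\begin{equation}\label{eq:weyl}
\int_{\Omega_1}u(\lambda)\,\rd S=c_d\int_{1>\lambda_1>\dots>\lambda_d>0}u(\lambda)\prod_{i<j}(\lambda_i-\lambda_j)\,\rd\lambda;
\end{equation}
see \citet[Theorem~3.2.17]{Muirhead1982}. The product is at most $\prod_i\lambda_i^{d-i}$. It is at least a constant times this bound wherever $\lambda_{i+1}\leq\lambda_i/2$ for all $i$.

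\medskip
\textbf{Proof of (a).}
By integrating over the level sets of $g$, it suffices to show that $\vol\{S\in\Omega_1:\det S\leq t\}\asymp t$ for $t\in(0,1]$. For the upper bound, integrate first over $\lambda_d\leq t/(\lambda_1\cdots\lambda_{d-1})$. This leaves at most $c_d\,t$ times the integral of $\prod_{i<d}\lambda_i^{d-i-1}\leq1$. For the lower bound, keep $\lambda_1,\ldots,\lambda_{d-1}$ in fixed disjoint compact subintervals of $(1/2,1)$, and let $\lambda_d$ range over $(0,t/4)$.

\medskip
\textbf{Proof of (b).}
With $k=d-i+1$, the integral is at most
\[
C\prod_{k=1}^d\int_0^1\lambda^{k-1}(\lambda+b)^{-qk/2}\,\rd\lambda.
\]
The $k$th factor is of order $1$, $|\ln b|$ or $b^{-k(q-2)/2}$ according as $q<2$, $q=2$ or $q>2$. This gives the upper bound.

The lower bound is clear for $q<2$. For $q>2$, restrict the integral to $\Omega_b$, which has volume $cb^D$ and on which the integrand is at least $cb^{-qD/2}$. For $q=2$, restrict it to $b^{i/d}\leq\lambda_i\leq b^{(2i-1)/(2d)}$, $i=1,\ldots,d$. For small $b$, we have $\lambda_{i+1}\leq\lambda_i/2$ and $\lambda_i\geq b$ on this set. The integrand on the right of \eqref{eq:weyl} is then at least $c\prod_i\lambda_i^{-1}$, whose integral is of order $|\ln b|^d$.
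\end{proof}

\end{document}
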